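\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title[A short deviation analysis of the generalized Catoni's ${\rm M}$-estimator]
{A short deviation analysis of the generalized Catoni's ${\rm M}$-estimator under a finite $\alpha$-th moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the deviation bound of Chen, Jin, Li and Xu \cite{CJLX} for Catoni's ${\rm M}$-estimator under a finite $\alpha$-th moment, $\alpha\in(1,2)$, keeping their influence functions, tuning parameter, sample size condition and constants. Their proof and its later refinements study the roots of an equation with no closed-form solution. Ours consists of one tail inequality and one substitution. The tail inequality is obtained from Minkowski's inequality and can be optimized exactly, so a second substitution gives an explicit bound which is never larger and needs fewer samples. As an application of the same exponential estimate, we reprove their result on $\ell_1$-regression with smaller constants.
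\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ samples with unknown mean $m$. When the tails are heavy, one large sample can move the empirical mean far from $m$. Catoni \cite{C12} therefore estimated $m$ by a solution $\hat\theta$ of
\begin{align}\label{est}
\sum_{i=1}^n\varphi\big(\beta(X_i-\hat\theta)\big)=0,
\end{align}
where $\beta>0$ and the influence function $\varphi$ is non-decreasing and grows at most logarithmically. He proved sub-Gaussian deviations under finite variance. Chen, Jin, Li and Xu \cite{CJLX} adapted $\varphi$ to the weaker assumption $v=\E|X_1-m|^\alpha<\infty$ with $\alpha\in(1,2)$. Their main result \cite[Theorem 2.6]{CJLX} bounds $|\hat\theta-m|$, with probability at least $1-2\epsilon$, by an explicit quantity of order $(\log(\epsilon^{-1})/n)^{(\alpha-1)/\alpha}$. Our purpose is to prove that theorem more simply.

The proof in \cite{CJLX} rests on four lemmas. They bound the sum in \eqref{est} by two deterministic functions, show by calculus that these functions have roots, locate the roots, and trap $\hat\theta$ between them. The roots solve an equation of the form
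\begin{align}\label{root}
a-t+bt^\alpha=0,
\end{align}
and so they must in turn be estimated. Later refinements meet the same equation. Bhatt, Fang, Li and Samorodnitsky \cite{BFLS}, who improved the constants, single out its roots as the difficulty of the problem; see also the proof of \cite[Theorem 3]{BFLS2}. Fang, Li and Samorodnitsky \cite[Theorem 2.2]{FLS} handle it with an auxiliary parameter and three side conditions.

We do not use \eqref{root}. We fix the error $t$ first, and bound the shifted moment by Minkowski's inequality,
\begin{align}\label{mink}
\E|X_1-m-t|^\alpha\le(v^{1/\alpha}+t)^\alpha.
\end{align}
Markov's inequality then gives a tail bound for all $\beta,t>0$, with no side condition. The theorem of \cite{CJLX} follows on inserting their radius for $t$; their sample size condition says just that this radius lies in $(0,1]$. Moreover, the right-hand side of \eqref{mink} is a single power rather than a sum of two. The best exponent over $\beta$ is therefore a multiple of a power of $t/(v^{1/\alpha}+t)$, and the equation for the best radius is linear. Its solution is
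\begin{align*}
t_*=v^{1/\alpha}\frac{\rho}{1-\rho}\quad{\rm with}\quad
\rho=\Big(\frac{\alpha\log(\epsilon^{-1})}{(\alpha-1)n}\Big)^{\frac{\alpha-1}{\alpha}}.
\end{align*}

Several ingredients are borrowed. The exponential moment bound is Catoni's. Reading the tail of a monotone ${\rm M}$-estimator from the sign of the sum at a fixed point goes back to Huber \cite{Hu}. The closest recent argument is that of van Parys and Zwart \cite[Theorem 1]{PZ}, who combine this device with Markov's inequality as we do. They take the exponential moment bound as a hypothesis and then construct influence functions satisfying it by convex duality. For $\alpha=2$, a short proof at a fixed error level is also given by Smola \cite[Lemma 24]{Sm}. The two elementary inequalities in \eqref{convex} below are taken from \cite{CJLX}, and serve only to reproduce its constants. What we have not seen in earlier work is the use of \eqref{mink} to dispense with \eqref{root}, and the resulting formula for $t_*$.

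As an application, Chen et al.\ extended the $\ell_1$-regression bound of Zhang and Zhou \cite{ZZ} to infinite variance. We keep their covering argument, but take a positive part in it. This shortens the proof and removes the need for an $\alpha$-th moment of the covariates.

The paper has two further sections. Section \ref{deviation} proves the main theorem and its sharper form, and Section \ref{regression} treats $\ell_1$-regression. No result from the cited papers is used in the proofs.

\section{The generalized ${\rm M}$-estimator and its deviation bounds}\label{deviation}

Fix $\alpha\in(1,2)$ and let $(X_i)_{i=1}^n$ be i.i.d.\ real random variables with
\begin{align*}
m=\E X_1,\qquad v=\E|X_1-m|^\alpha\in(0,\infty),\qquad \sigma=v^{1/\alpha}.
\end{align*}
As in \cite{CJLX}, let $\varphi:\R\to\R$ be any non-decreasing function satisfying
\begin{align}\label{trunc}
-\log\Big(1-x+\frac{|x|^\alpha}{\alpha}\Big)\le\varphi(x)\le\log\Big(1+x+\frac{|x|^\alpha}{\alpha}\Big),
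\end{align}
and let $\hat\theta$ be any solution of \eqref{est}. A solution exists if $\varphi$ is continuous, since $\varphi(0)=0$ makes the sum non-negative at $\min_iX_i$ and non-positive at $\max_iX_i$. Neither continuity nor uniqueness is used below. Given $\epsilon\in(0,\frac12)$, we write
\begin{align*}
\lambda=\frac{\log(\epsilon^{-1})}{n},\qquad q=\frac{\alpha}{\alpha-1}.
\end{align*}

\begin{lemma}\label{tail}
For all $\beta,t>0$, we have
\begin{align*}
\PP\big(|\hat\theta-m|\ge t\big)\le2e^{-nI(\beta,t)}\quad{\rm with}\quad
I(\beta,t)=\beta t-\frac{\beta^\alpha(\sigma+t)^\alpha}{\alpha}.
\end{align*}
\end{lemma}

\begin{proof}
Put $Y_i=\beta(X_i-m-t)$. Then $\E Y_1=-\beta t$, and $\E|Y_1|^\alpha\le\beta^\alpha(\sigma+t)^\alpha$ by Minkowski's inequality. If $\hat\theta\ge m+t$, then $\sum_i\varphi(Y_i)\ge0$ by \eqref{est} and monotonicity. Hence Markov's inequality, independence and \eqref{trunc} give
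\begin{align*}
\PP(\hat\theta\ge m+t)\le\big(\E e^{\varphi(Y_1)}\big)^n
\le\Big(1+\E Y_1+\frac{\E|Y_1|^\alpha}{\alpha}\Big)^n\le e^{-nI(\beta,t)}.
\end{align*}
For the other tail, apply this to the samples $-X_i$ and the function $x\mapsto-\varphi(-x)$, which is again non-decreasing and satisfies \eqref{trunc}.
\end{proof}

A radius $t$ is thus valid with probability at least $1-2\epsilon$ whenever $I(\beta,t)\ge\lambda$. We now state the main theorem, with the value of $\beta$ that is chosen in its original proof.

\begin{theorem}[{\cite[Theorem 2.6]{CJLX}}]\label{main1}
Let $\epsilon\in(0,\frac12)$, suppose that
\begin{align}\label{assu}
n\ge\Big(\frac{2v+1}{\alpha}\Big)^{\frac{\alpha}{\alpha-1}}\frac{2\alpha\log(\epsilon^{-1})}{v},
\end{align}
and take $\beta=\frac12\big(\frac{2\alpha\log(\epsilon^{-1})}{nv}\big)^{1/\alpha}$. Then, with probability at least $1-2\epsilon$,
\begin{align*}
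|\hat\theta-m|<t_0:=
\frac{2\big(\frac{2\alpha\log(\epsilon^{-1})}{n}\big)^{\frac{\alpha-1}{\alpha}}v^{\frac1\alpha}}
{\alpha-\big(\frac{2\alpha\log(\epsilon^{-1})}{nv}\big)^{\frac{\alpha-1}{\alpha}}}.
\end{align*}
\end{theorem}

\begin{remark}
Under \eqref{assu} the denominator is at least $2v\alpha/(2v+1)$. Hence $t_0=O\big((\log(\epsilon^{-1})/n)^{(\alpha-1)/\alpha}\big)$, with a constant depending only on $\alpha$ and $v$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main1}]
Put $u=(2\beta)^{\alpha-1}=(2\alpha\lambda/v)^{1/q}$, so that $\beta uv=\alpha\lambda$ and $t_0=2uv/(\alpha-u)$. Condition \eqref{assu} reads $(2v+1)u\le\alpha$, that is, $0<t_0\le1$. By convexity,
\begin{align}\label{convex}
(\sigma+t_0)^\alpha\le2^{\alpha-1}(v+t_0^\alpha)\le2^{\alpha-1}(v+t_0).
\end{align}
Therefore
\begin{align}\label{check}
I(\beta,t_0)\ge\frac{\beta}{\alpha}\big((\alpha-u)t_0-uv\big)=\frac{\beta uv}{\alpha}=\lambda,
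\end{align}
and Lemma \ref{tail} gives $\PP(|\hat\theta-m|\ge t_0)\le2\epsilon$.
\end{proof}

This completes the proof of the main theorem. If we are free to choose $\beta$, even the step \eqref{convex} can be left out, and the result improves.

\begin{theorem}\label{sharp}
Let $\epsilon\in(0,\frac12)$ and $n>q\log(\epsilon^{-1})$. Put
\begin{align*}
\rho=(q\lambda)^{1/q},\qquad t_*=\frac{\sigma\rho}{1-\rho},
\end{align*}
and take $\beta=q\lambda/t_*$. Then $|\hat\theta-m|<t_*$ with probability at least $1-2\epsilon$.
\end{theorem}

\begin{proof}
We have $0<\rho<1$, $\beta t_*=\rho^q$ and $\beta(\sigma+t_*)=\beta t_*/\rho=\rho^{q-1}$. Since $(q-1)\alpha=q$, it follows that $I(\beta,t_*)=\rho^q-\rho^q/\alpha=\lambda$. Now apply Lemma \ref{tail}.
\end{proof}

\begin{remark}
The radius $t_*$ is the smallest that Lemma \ref{tail} can give. Indeed, Young's inequality $ab\le a^\alpha/\alpha+b^q/q$, with $a=\beta(\sigma+t)$ and $b=t/(\sigma+t)$, yields
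\begin{align*}
I(\beta,t)\le\frac1q\Big(\frac{t}{\sigma+t}\Big)^q\qquad\text{for all }\beta,t>0.
\end{align*}
So $I(\beta,t)\ge\lambda$ forces $\rho\le t/(\sigma+t)$, whence $\rho<1$ and $t_*\le t$. In view of \eqref{check}, condition \eqref{assu} implies both the hypothesis of Theorem \ref{sharp} and the inequality $t_*\le t_0$.
\end{remark}

\begin{remark}
In \cite{BFLS,FLS} the coefficient $1/\alpha$ in \eqref{trunc} is replaced by another constant $C$. The proof of Lemma \ref{tail} is unchanged, with $I(\beta,t)=\beta t-C\beta^\alpha(\sigma+t)^\alpha$. Theorem \ref{sharp} then holds with $\rho=(\alpha C)^{1/\alpha}(q\lambda)^{1/q}$ under the sole condition $\rho<1$, because
\begin{align*}
I(\beta,t_*)=q\lambda-C(q\lambda/\rho)^\alpha=q\lambda-q\lambda/\alpha=\lambda.
\end{align*}
We claim no new leading constant here; for the optimal one, see \cite{BFLS,PZ}. The argument also covers $\alpha=2$ and $C=\frac12$. There $t_*$ agrees to first order with Catoni's radius $\sigma\rho/\sqrt{1-\rho^2}$ \cite[Proposition 2.4]{C12}, which is smaller because the shifted second moment can be computed exactly.
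\end{remark}

\section{$\ell_1$-regression under a finite $\alpha$-th moment}\label{regression}

Let $(\x_i,y_i)_{i=1}^n$ be i.i.d.\ in $\R^d\times\R$, let $\mathbf\Theta\subseteq\R^d$, and keep $\varphi$ as in Section \ref{deviation}. The risk and its truncated empirical version are
\begin{align*}
R_{\ell_1}(\theta)=\E|y_1-\x_1^T\theta|,\qquad
\widehat R_{\varphi,\ell_1}(\theta)=\frac1{n\beta}\sum_{i=1}^n\varphi\big(\beta|y_i-\x_i^T\theta|\big).
\end{align*}
In this section $\theta^*$ and $\hat\theta$ denote minimizers over $\mathbf\Theta$ of $R_{\ell_1}$ and $\widehat R_{\varphi,\ell_1}$, respectively.

\subsection{Statement of the result}

An $\e$-net of $\mathbf\Theta$ is a subset of $\mathbf\Theta$ which contains a point within Euclidean distance $\e$ of each $\theta\in\mathbf\Theta$. Let $N(\mathbf\Theta,\e)$ be the least size of such a net.

\medskip
{\bf Assumption A.} The set $\mathbf\Theta$ is totally bounded, $\E|\x_1|<\infty$, and
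\begin{align*}
V:=\sup_{\theta\in\mathbf\Theta}\E|y_1-\x_1^T\theta|^\alpha<\infty.
\end{align*}

\begin{theorem}\label{main2}
Suppose that Assumption A holds, and let $\beta,\e>0$ and $\delta\in(0,\frac12)$. Then, with probability at least $1-2\delta$,
\begin{align*}
R_{\ell_1}(\hat\theta)-R_{\ell_1}(\theta^*)\le
2\e\E|\x_1|+\frac{2V}{\alpha}\beta^{\alpha-1}+\frac1{n\beta}\log\frac{N(\mathbf\Theta,\e)}{\delta^2}.
\end{align*}
For $\beta=\big(\frac1n\log\frac{N(\mathbf\Theta,\e)}{\delta^2}\big)^{1/\alpha}$, the right-hand side equals
\begin{align*}
2\e\E|\x_1|+\Big(\frac{2V}{\alpha}+1\Big)\Big(\frac1n\log\frac{N(\mathbf\Theta,\e)}{\delta^2}\Big)^{\frac{\alpha-1}{\alpha}}.
\end{align*}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 4.2]{CJLX}, which also assumes $\E|\x_1|^\alpha<\infty$ and has the larger quantity $(2^{\alpha-1}+1)V+2^{\alpha-1}\e^\alpha\E|\x_1|^\alpha$ in place of $2V$.
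\end{remark}

\subsection{Proof of Theorem \ref{main2}}

If $Z_1,\dots,Z_n$ are i.i.d.\ with $\E|Z_1|^\alpha\le V$, then \eqref{trunc} gives $\E e^{\pm\varphi(\beta Z_1)}\le\exp(\pm\beta\E Z_1+\beta^\alpha V/\alpha)$. By Markov's inequality, for either sign and any $\eta\in(0,1)$, the bound
\begin{align}\label{one}
\pm\Big(\frac1{n\beta}\sum_{i=1}^n\varphi(\beta Z_i)-\E Z_1\Big)\le
D(\eta):=\frac{V\beta^{\alpha-1}}{\alpha}+\frac{\log(\eta^{-1})}{n\beta}
\end{align}
fails with probability at most $\eta$.

Fix an $\e$-net of size $N=N(\mathbf\Theta,\e)$. For each point $\tau$ of the net, put
\begin{align*}
Z_i^\tau=\max\big\{|y_i-\x_i^T\tau|-\e|\x_i|,\,0\big\},\qquad \mu_\tau=\E Z_1^\tau.
\end{align*}
The triangle inequality shows that
\begin{align}\label{bracket}
0\le Z_i^\tau\le|y_i-\x_i^T\theta|\le Z_i^\tau+2\e|\x_i|\qquad\text{whenever }|\theta-\tau|\le\e.
\end{align}
In particular, $\E|Z_1^\tau|^\alpha\le V$. Apply \eqref{one} to each sequence $(Z_i^\tau)$ with the minus sign and $\eta=\delta/N$, and to $Z_i=|y_i-\x_i^T\theta^*|$ with the plus sign and $\eta=\delta$. All these bounds hold together with probability at least $1-2\delta$. On that event, choose $\tau$ in the net with $|\hat\theta-\tau|\le\e$. By \eqref{bracket}, the monotonicity of $\varphi$ and the minimality of $\hat\theta$,
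\begin{align*}
R_{\ell_1}(\hat\theta)-2\e\E|\x_1|\le\mu_\tau
&\le\widehat R_{\varphi,\ell_1}(\hat\theta)+D(\delta/N)\\
&\le\widehat R_{\varphi,\ell_1}(\theta^*)+D(\delta/N)
\le R_{\ell_1}(\theta^*)+D(\delta)+D(\delta/N).
\end{align*}
This is the first assertion, and the second follows by substituting the value of $\beta$. \qed

\end{document}
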